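# When Does the Duality Scheme of Lemaire and Volle Hold without a Qualification Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaire and Volle expressed through conjugate functions the value of the problem

$$\text{minimize } f(x)+g(x)\quad\text{for}\quad h(x)+k(x)<0,$$

where $f=\inf f_i$ and $h=\inf h_j$ are lower envelopes of finite continuous convex functions, under a qualification condition on the convex functions $g,k$. We determine when this condition can be deleted. Let the underlying locally convex space have dimension at least two, and let $f$ be bounded below on some nonempty open set. The formula, with suprema in place of maxima, holds for all proper lower semicontinuous convex $g,k$ if and only if the space is a reflexive Banach space, each $f_i+h_j$ is coercive on a closed subspace of finite codimension, and an explicit condition on half-lines is met. It then survives the addition of arbitrarily many constraints. We apply the results to d.c. and Lipschitz programs.

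**Key words:** Duality gap, Lower envelope, Qualification condition, Reflexivity, d.c. Optimization, Lipschitzian optimization

## 1. Introduction

Lemaire and Volle [10] obtained a duality formula for a large class of nonconvex problems with one strict inequality constraint. Their theorem needs a qualification condition on the convex parts of the data. Here we show that the nonconvex parts can make any such condition superfluous, and we find exactly when they do.

To be specific, let $X$ be a locally convex space with dual $Y$, let $f=\inf_{i\in I}f_i$ and $h=\inf_{j\in J}h_j$ with $f_i,h_j$ finite, continuous and convex, and let $g,k$ be convex. The formula in question is

$$\inf_{h+k<0}(f+g)=\inf_{(i,j)\in A}\ \sup_{\lambda\ge0}\ \sup_{y_1+\dots+y_4=0}-\big(f_i^*(y_1)+g^*(y_2)+(\lambda h_j)^*(y_3)+(\lambda k)^*(y_4)\big),\tag{1}$$

where $A$ is the set of pairs $(i,j)$ such that $h_j+k$ is negative somewhere on $\operatorname{dom}g$. By [10, Theorem 4.3], (1) holds, with both suprema attained, if

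$$g\text{ or }k\text{ is continuous at a point of }\operatorname{dom}g\cap\operatorname{dom}k.\tag{2}$$

In [10, Theorem 4.4], (2) is traded for a compactness assumption on $g$.

Our main result, Theorem 4.6, assumes that $\dim X\ge2$ and that $f$ is bounded below on a nonempty open set. It states that (1) holds for *all* proper lower semicontinuous (l.s.c.) convex $g,k$ if and only if

- $X$ is a reflexive Banach space;
- each $f_i+h_j$ is coercive on some closed subspace of finite codimension;
- there is no half-line on which $f$ and some $f_i$ stay within bounded distance of one affine function while some $h_j$ grows at most linearly.

The formula then extends to any number of further constraints. Once (2) is deleted, attainment of the suprema is lost and lower semicontinuity is indispensable, as we show by examples. We also prove that, for a natural class of families $(f_i)$ and proper l.s.c. data, the dual value is either exact or $-\infty$ (Theorem 4.3). This contrasts with convex programming, where finite gaps are common.

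Later work on d.c. programs has allowed several constraints under Slater-type conditions [11, 1], compactness [12], or closedness-type conditions on the conjugates [3, 5, 7]. Theorem 5.1 needs none of these in $\mathbb R^n$, provided the concave part of the objective is affine on no line and the outer dual variable is confined to the interior of its usual domain.

The closest precedent for Theorem 4.6 is due to Ernst and Volle [4]. They characterize the convex objectives on Euclidean spaces that have no Lagrangian gap whatever the constraints. Our sufficiency proof ends with a convex argument of Goberna, López and Volle [6] (see also [2]); what is new there is that the envelope supplies their recession hypothesis. In another direction, Scott [16] removes qualification conditions from convex problems in $\mathbb R^n$ by modifying the functions before conjugation. Here the conjugates are those of the original data.

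## 2. Some facts and notations from convex analysis

Let $(X,Y)$ be real locally convex spaces in separating duality, with compatible topologies. We regard elements of $Y$ as functions on $X$. We write $\Gamma_0(X)$ for the proper l.s.c. convex functions, $\psi^*$ for the conjugate of $\psi$, and $\delta_C$ for the indicator of $C$. As in [10], $(+\infty)+(-\infty)=+\infty$ and $0\psi=\delta_{\operatorname{dom}\psi}$.

A *minorant* will always be a continuous affine minorant. Each $\psi\in\Gamma_0(X)$ is the supremum of its minorants. By the Moreau–Rockafellar theorem, if $\psi_1,\psi_2\in\Gamma_0(X)$ and $\psi_1$ is finite and continuous, every minorant of $\psi_1+\psi_2$ is the sum of a minorant of $\psi_1$ and one of $\psi_2$.

The recession function of $\psi\in\Gamma_0(X)$ is

$$\psi^\infty(u)=\sup_{\tau>0}\frac{\psi(x+\tau u)-\psi(x)}{\tau}\in(-\infty,+\infty].$$

It does not depend on $x\in\operatorname{dom}\psi$, and $(\psi_1+\psi_2)^\infty=\psi_1^\infty+\psi_2^\infty$ when the domains meet. For these facts see [17].

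We say that $\psi$ is *weakly inf-locally compact* if its sublevel sets are weakly locally compact. This is automatic in finite dimension. Give $Y$ the Mackey topology $\tau(Y,X)$. A convex function $G$ on $Y$ is *quasicontinuous* [8] if the affine hull of $\operatorname{dom}G$ is closed and of finite codimension, $\operatorname{dom}G$ has nonempty interior in this hull, and the restriction of $G$ to the hull is continuous on that interior. We use three results going back to Joly and to Moussaoui and Volle [14], in the form given in [2, Lemmas 3.2–3.4].

**(F1)** A function $\psi\in\Gamma_0(X)$ is weakly inf-locally compact if and only if $\psi^*$ is quasicontinuous.

**(F2)** A convex function majorized by a quasicontinuous one is quasicontinuous.

**(F3)** If $G$ is quasicontinuous, $G(0)\ne-\infty$, and the closed convex cone generated by $\operatorname{dom}G$ is a linear subspace, then $\partial G(0)\neq\emptyset$.

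We also need Šmulian's criterion (see [13, Section 1.13]): a normed space is a reflexive Banach space if and only if every decreasing sequence of nonempty closed bounded convex sets has a common point. Finally, a function is *coercive* on a subspace $M$ of a normed space if its sublevel sets meet $M$ in bounded sets.

## 3. General inequalities

We work from the start with an arbitrary system of constraints. Let $T$ be any set and $S\subset T$. Let $g$, $f_i$ $(i\in I)$, $k_t$ and $h_{t,j}$ $(t\in T,\ j\in J_t)$ belong to $\Gamma_0(X)$, with $I$ and the $J_t$ nonempty. Put $f=\inf_i f_i$ and $h_t=\inf_{j\in J_t}h_{t,j}$, and consider

$$(\mathcal P):\quad\text{minimize } f+g\quad\text{for}\quad h_t+k_t<0\ \ (t\in S),\qquad h_t+k_t\le0\ \ (t\in T\setminus S).$$

For the nonstrict constraints we assume throughout:

**(E)** If $x$ is feasible and $t\notin S$, then $h_{t,j}(x)+k_t(x)\le0$ for some $j\in J_t$.

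This holds when the infimum defining $h_t$ is attained. It can always be arranged by rewriting a nonstrict constraint as the strict constraints $h_t+k_t-1/n<0$, $n\ge1$.

Let $J=\prod_tJ_t$. For $j\in J$ write $h_{t,j}$ for $h_{t,j_t}$, and set

$$C_j=\bigcap_{t\in T}\{h_{t,j}+k_t\le0\},\qquad F_j=C_j\cap\bigcap_{t\in S}\{h_{t,j}+k_t<0\},$$

$$A=\{(i,j)\in I\times J:\ F_j\cap\operatorname{dom}f_i\cap\operatorname{dom}g\ne\emptyset\}.$$

The feasible set of $(\mathcal P)$ is $\bigcup_jF_j$. If $\bar x\in F_j\cap\operatorname{dom}f_i\cap\operatorname{dom}g$ and $x\in C_j$, then $(1-\tau)x+\tau\bar x\in F_j$ for $0<\tau\le1$. Letting $\tau\to0$ and using convexity, we see that $f_i+g$ has the same infimum $v_{i,j}$ on $F_j$ and on $C_j$ whenever $(i,j)\in A$. Hence

$$v(\mathcal P)=\inf_{(i,j)\in A}v_{i,j}.\tag{3}$$

Define the dual value by $v(\mathcal D)=\inf_{(i,j)\in A}d_{i,j}$, where

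$$d_{i,j}=\sup\ -\Big(f_i^*(y_1)+g^*(y_2)+\sum_{t\in N}\big[(\lambda_th_{t,j})^*(z_t)+(\lambda_tk_t)^*(w_t)\big]\Big).$$

The supremum is over finite sets $N\subset T$, numbers $\lambda_t\ge0$, and elements of $Y$ with $y_1+y_2+\sum_{t\in N}(z_t+w_t)=0$. For a single strict constraint, $v(\mathcal D)$ is the right side of (1).

It is convenient to describe $d_{i,j}$ by minorants. Let $\mathcal L_{i,j}$ be the set of all sums

$$a+b+\sum_{t\in N}(a_t+b_t),$$

where $N\subset T$ is finite and $a,b,a_t,b_t$ are minorants of $f_i,\ g,\ \lambda_th_{t,j},\ \lambda_tk_t$ respectively, for some $\lambda_t\ge0$. One may enlarge $N$ by using zero multipliers and zero minorants, so $\mathcal L_{i,j}$ is convex. Therefore

$$G_{i,j}(y)=\inf\{r\in\mathbb R:\ y-r\in\mathcal L_{i,j}\}$$

is a convex function on $Y$, and

$$d_{i,j}=-G_{i,j}(0)=\sup\{c\in\mathbb R:\text{ the constant }c\text{ belongs to }\mathcal L_{i,j}\}.\tag{4}$$

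In particular, a common translation of the data changes neither $v(\mathcal P)$ nor $v(\mathcal D)$.

On $C_j$ we have $a_t+b_t\le0$, so $\sup\mathcal L_{i,j}\le f_i+g$ there. The choice $N=\emptyset$ gives the reverse inequality. If $x\notin C_j$, then for some $t$ there are minorants $a'$ of $h_{t,j}$ and $b'$ of $k_t$ with $a'(x)+b'(x)>0$. The members $a+b+\lambda(a'+b')$ of $\mathcal L_{i,j}$ are then unbounded above at $x$. Thus

$$G_{i,j}^*=\sup\mathcal L_{i,j}=f_i+g+\delta_{C_j}.\tag{5}$$

We have $-G_{i,j}(0)\le G_{i,j}^*(x)$ for all $x$, with equality if $x\in\partial G_{i,j}(0)$. Together with (3)–(5), this proves the following.

**THEOREM 3.1.** *For $(i,j)\in A$ one has $d_{i,j}\le v_{i,j}<+\infty$, with $d_{i,j}=v_{i,j}$ if $\partial G_{i,j}(0)\ne\emptyset$. In particular, $v(\mathcal D)\le v(\mathcal P)$.*

## 4. Duality formulas without qualification

Call $u\in X\setminus\{0\}$ a *critical direction* for $(i,j)$ if $f_i^\infty(u)$ and all the $h_{t,j}^\infty(u)$ are finite and

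$$\inf_{\tau\ge0}\big(f(x+\tau u)-\tau f_i^\infty(u)\big)>-\infty\quad\text{for some }x\in\operatorname{dom}f_i.\tag{6}$$

Since $f(x+\tau u)\le f_i(x+\tau u)\le f_i(x)+\tau f_i^\infty(u)$, this describes the half-lines mentioned in the introduction. The notion involves neither $g$ nor the $k_t$.

For $(i,j)\in A$, the function (5) has the recession cone

$$\mathcal R_{i,j}=\{u:\ f_i^\infty(u)+g^\infty(u)\le0,\quad h_{t,j}^\infty(u)+k_t^\infty(u)\le0\ \ (t\in T)\}.$$

**LEMMA 4.1.** *If $v(\mathcal P)>-\infty$ and $(i,j)\in A$, every nonzero $u\in\mathcal R_{i,j}$ is critical for $(i,j)$.*

*Proof.* Recession functions never equal $-\infty$, so all the terms defining $\mathcal R_{i,j}$ are finite at $u$. Take $\bar x\in F_j\cap\operatorname{dom}f_i\cap\operatorname{dom}g$. Each $h_{t,j}+k_t$ is nonincreasing along $\bar x+\mathbb R_+u$, so this half-line is feasible. Hence, for $\tau\ge0$,

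$$v(\mathcal P)\le f(\bar x+\tau u)+g(\bar x)+\tau g^\infty(u)\le f(\bar x+\tau u)+g(\bar x)-\tau f_i^\infty(u).\qquad\square$$

**THEOREM 4.2.** *Assume that, for each $(i,j)\in A$,*

(i) *one of the functions $f_i,g,h_{t,j},k_t$ is weakly inf-locally compact, or else $f_i$ is finite and continuous and one of the sums $f_i+h_{t,j}$ is weakly inf-locally compact;*

(ii) *$-u\in\mathcal R_{i,j}$ for every $u\in\mathcal R_{i,j}$ that is critical for $(i,j)$.*

*Then $v(\mathcal P)=v(\mathcal D)$. If $v(\mathcal P)>-\infty$, then $d_{i,j}=v_{i,j}$ for all $(i,j)\in A$.*

*Proof.* By Theorem 3.1 we may suppose that $v(\mathcal P)>-\infty$. Fix $(i,j)\in A$, put $G=G_{i,j}$, and let $\psi$ be the function given by (i). Fix minorants of the other summands, and use the Moreau–Rockafellar theorem if $\psi$ is a sum. This gives $G\le\psi^*(\cdot-y_0)+c_0$ for some $y_0\in Y$ and $c_0\in\mathbb R$. By (F1) and (F2), $G$ is quasicontinuous.

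By Lemma 4.1 and (ii), the convex cone $\mathcal R_{i,j}$ is a linear subspace. The function (5) is nonincreasing in a direction $u$ exactly when all members of $\mathcal L_{i,j}$ are. So $\mathcal R_{i,j}$ is the polar cone of $\operatorname{dom}G$. By the bipolar theorem, the closed convex cone generated by $\operatorname{dom}G$ is a linear subspace. Since $G(0)\ge-v_{i,j}>-\infty$, (F3) gives $\partial G(0)\ne\emptyset$, and Theorem 3.1 applies. $\square$

REMARK. If $g^*$ is finite and Mackey continuous, then (i) holds and $\mathcal R_{i,j}=\{0\}$. So Theorem 4.2 contains [10, Theorem 4.4] for proper data and extends it to arbitrary systems.

The outer infimum can also take over the role of compactness. Call the family $(f_i)$ *open* if for each $i$ there are a Mackey neighbourhood $U$ of $0$ in $Y$ and a real $\beta$ such that every function $f_i-y+\beta$, $y\in U$, majorizes some member of the family.

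**THEOREM 4.3.** *If $(f_i)$ is open, then $v(\mathcal D)=v(\mathcal P)$ or $v(\mathcal D)=-\infty$.*

*Proof.* Suppose that $v(\mathcal D)>c$ for some real $c$, and fix $(i,j)\in A$. Given $y\in U$, choose $i'$ with $f_{i'}\le f_i-y+\beta$. Then $(i',j)\in A$, so $c\in\mathcal L_{i',j}$ by (4). Adding $y-\beta$ to a minorant of $f_{i'}$ gives a minorant of $f_i$. Hence $y+c-\beta\in\mathcal L_{i,j}$, and $G_{i,j}\le\beta-c$ on $U$.

Since also $G_{i,j}(0)>-\infty$, the convex function $G_{i,j}$ is finite and Mackey continuous at $0$. It is therefore subdifferentiable there, and Theorem 3.1 applies. $\square$

We turn to necessity. **For the rest of this section, $(\mathcal P)$ has the single constraint $h+k<0$ unless stated otherwise, and the $f_i,h_j$ are finite and continuous.**

A *test triple* $(K,(x_n),(\theta_m))$, with $n,m\ge1$, consists of

- a closed convex set $K\ni0$ contained in the kernel of some $e\in Y\setminus\{0\}$;
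- points $x_n\in K$;
- finite continuous convex functions $\theta_m$ on $X$ such that $\theta_m\le\theta_{m+1}$ on $K$ and $\sup_m\theta_m(0)<+\infty$.

**LEMMA 4.4.** *Let $(i,j)\in I\times J$, let $(K,(x_n),(\theta_m))$ be a test triple, and put $\theta=\sup_m\theta_m$. Suppose that $h_j-a'$ is bounded above on $\{x_n:n\ge1\}$ for some continuous affine $a'$. Then there are $g,k\in\Gamma_0(X)$, with $g\ge\theta_1$, such that*

$$v(\mathcal D)\le\liminf_n\,(f_i+\theta_n)(x_n)\qquad\text{and}\qquad v(\mathcal P)\ge\inf_K(f+\theta).$$

*Proof.* Take $\xi\in X$ with $e(\xi)=1$. By continuity and monotonicity, there are $\varepsilon_n\in(0,1/n]$ such that $x_n'=x_n+\varepsilon_n\xi$ satisfies

$$\theta_m(x_n')\le\theta_n(x_n)+1/n\qquad(m\le n).$$

Put $\kappa_1=0$. For $m\ge2$ choose $\kappa_m\ge0$ so large that

$$\theta_m(x_n')-\kappa_m\varepsilon_n\le\theta_n(x_n)\qquad(n<m).$$

Define

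$$g=\sup_m(\theta_m-\kappa_me),\qquad k=\delta_K-a'-c,$$

with $c$ so large that $h_j+k$ is negative at $0$ and at every $x_n$. Then $g,k\in\Gamma_0(X)$, $g\ge\theta_1$, $g=\theta$ on $K$, and $g(x_n')\le\theta_n(x_n)+1/n$.

All feasible points lie in $K$, which gives the bound on $v(\mathcal P)$. The point $0$ shows that $(i,j)\in A$.

Let $r=a+b+a_1+b_1$ be a constant in $\mathcal L_{i,j}$, decomposed as in Section 3. Since $x_n\in C_j$, we have $r\le f_i(x_n)+b(x_n)$. As $b$ is a minorant of $g$,

$$b(x_n)=b(x_n')-\varepsilon_n\big(b(\xi)-b(0)\big)\le\theta_n(x_n)+o(1).$$

So $r\le\liminf_n(f_i+\theta_n)(x_n)$, and (4) gives the bound on $v(\mathcal D)$. $\square$

The next lemma builds test triples from a lack of compactness. Its three constructions adapt Duffin's classical example of a duality gap, Klee's approach to separation in nonreflexive spaces [9], and Mazur's construction of basic sequences.

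**LEMMA 4.5.** *Let $\dim X\ge2$ and let $W$ be a closed convex neighbourhood of $0$.*

(i) *Unless $X$ is a reflexive Banach space and $W$ is bounded, there is a test triple $(K,(x_n),(\gamma_m))$ with $K\subset W$, $\gamma_n(x_n)\le-1$ for all $n$, and $\sup_m\gamma_m\ge0$ on $K$.*

(ii) *If $X$ is normed and $W\cap M$ is unbounded for every closed subspace $M$ of finite codimension, there is such a triple with $\sup_m\gamma_m=\delta_{\{0\}}$.*

*Proof.* Suppose first that $W$ is unbounded. Weakly bounded sets are bounded, so some $\ell_1\in Y$ is unbounded on $W$. Take $\ell_2\in Y$ independent of $\ell_1$. The image of $W$ under $(\ell_1,\ell_2)$ is an unbounded convex neighbourhood of $0$ in $\mathbb R^2$, so it contains a half-line issuing from $0$. Hence there are a basis $\ell,e$ of $\operatorname{span}\{\ell_1,\ell_2\}$ and points $x_n\in W$ with $\ell(x_n)=n$ and $e(x_n)=0$. Then (i) holds with

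$$K=W\cap\ker e\cap\{\ell\ge0\},\qquad\gamma_m=-\ell/m.$$

If $W$ is bounded, $X$ is normable. So for the rest of (i), and for (ii), we may take $X$ normed. Fix a closed hyperplane $H\ni0$ and put $K=W\cap H$. It suffices to find decreasing convex sets $K_m\ni0$, points $x_n$ and $\ell\in Y$ such that

$$\bigcap_m\overline{K_m}=\{0\},\qquad x_n\in K\cap K_n,\qquad\ell(x_n)\ge1.\tag{7}$$

Indeed, the functions $\gamma_m=m\operatorname{dist}(\cdot,K_m)-\ell$ then increase to $\delta_{\{0\}}$, and $\gamma_n(x_n)\le-1$.

Suppose that $X$ is not a reflexive Banach space. Then neither is $H$, so $H$ contains decreasing nonempty closed bounded convex sets $B_m$ with empty intersection. After scaling and discarding finitely many of them, we have $B_1\subset W$ and $0\notin B_1$. Choose $\ell\in Y$ with $\ell\ge1$ on $B_1$, choose $x_n\in B_n$, and put $K_m=[0,1]B_m$.

A nonzero $z\in\bigcap_m\overline{K_m}$ would be a limit of points $\tau_mb_m$ with $\tau_m\in[0,1]$ and $b_m\in B_m$. Along a subsequence $\tau_m\to\tau$, and $\tau>0$ because $B_1$ is bounded. Then $z/\tau\in\bigcap_mB_m$, which is impossible. This proves (7), and hence (i).

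Now assume the hypothesis of (ii). Starting from $M_0=H$, choose inductively $z_n\in W\cap M_{n-1}$ with $\|z_n\|\ge n$, and a closed subspace $M_n\subset M_{n-1}$ of finite codimension such that

$$\|x\|\le2\|x-x'\|\qquad(x\in\operatorname{span}\{z_1,\dots,z_n\},\ x'\in M_n).$$

To obtain $M_n$, take finitely many norm-one functionals whose maximum is at least $\|\cdot\|/2$ on this span, and intersect their kernels with $M_{n-1}$.

Put $K_m=\operatorname{span}\{z_n:n\ge m\}\subset M_{m-1}$. If $z\in\bigcap_m\overline{K_m}$, then $z$ lies in every $M_n$, so $\|x\|\le2\|x-z\|$ for all $x\in K_1$. Letting $x\to z$ gives $z=0$. By uniform boundedness, some $\ell\in Y$ is at least $1$ on a subsequence $(x_n)$ of $(z_n)$. Thus (7) holds. $\square$

We can now prove the main result.

**THEOREM 4.6.** *Let $\dim X\ge2$, let the convex functions $f_i$ $(i\in I)$ and $h_j$ $(j\in J)$ be finite and continuous, and let $f$ be bounded below on some nonempty open set. The following are equivalent.*

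(a) *Formula (1) holds for all $g,k\in\Gamma_0(X)$.*

(b) *The topology of $X$ is that of a reflexive Banach space, and for each $(i,j)\in I\times J$ the function $f_i+h_j$ is coercive on some closed subspace of finite codimension and $(i,j)$ has no critical direction.*

(c) *$v(\mathcal P)=v(\mathcal D)$ for all $g,k\in\Gamma_0(X)$ and every system as in Section 3 that includes the constraint $h+k<0$.*

*Proof.* Clearly (c) implies (a).

*(b) implies (c).* Let $\psi=f_i+h_j$ be coercive on $M$, and let $P$ be a continuous projection of finite rank with kernel $M$. If $\psi(x)\le r$ and $\|Px\|\le\rho$, then

$$\psi\big(\tfrac12(x-Px)\big)\le\tfrac12r+\tfrac12\max\{\psi(z):z\in PX,\ \|z\|\le\rho\}.$$

Since $x-Px\in M$, it follows that

$$\{x:\ \psi(x)\le r,\ \|Px\|\le\rho\}\quad\text{is bounded for all }r,\rho.\tag{8}$$

These sets are closed and convex, hence weakly compact. As $\|P\cdot\|$ is weakly continuous, $\psi$ is weakly inf-locally compact. Adding constraints creates no critical direction, so Theorem 4.2 applies.

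Note also that, by (8), coercivity on $M$ is unaffected by translating $\psi$. So we may translate the data freely below.

*(a) implies (b).* Fix $(i,j)\in I\times J$.

*Step 1: there is no critical direction.* Suppose that $u$ is critical, and translate so that (6) holds with $x=0$. Put $\mu=f_i^\infty(u)$ and take $\ell\in Y$ with $\ell(u)=1$. Since $\dim X\ge2$,

$$K=\mathbb R_+u,\qquad x_n=n^2u,\qquad\theta_m=-(\mu+1/m)\ell$$

form a test triple. The function $h_j-h_j^\infty(u)\ell$ is at most $h_j(0)$ on $K$. Moreover $(f_i+\theta_n)(x_n)\le f_i(0)-n$, whereas $\inf_K(f+\theta)>-\infty$ by (6). Lemma 4.4 yields $g,k$ with $v(\mathcal D)=-\infty<v(\mathcal P)$, contrary to (a).

*Step 2: $X$ is a reflexive Banach space.* Translate so that $f$ is bounded below near $0$. There are $c>0$ and a closed convex neighbourhood $W$ of $0$ on which $f\ge-c$, $f_i\le c$ and $h_j\le c$. If $X$ is not a reflexive Banach space, take the triple of Lemma 4.5(i). Lemma 4.4, with $\theta_m=(2c+1)\gamma_m$ and $a'=0$, gives

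$$v(\mathcal D)\le-c-1<-c\le v(\mathcal P),$$

contrary to (a).

*Step 3: coercivity.* Keep the origin of Step 2, so that $f(0)$ is finite. Suppose that $f_i+h_j$ is coercive on no closed subspace of finite codimension. Take minorants $a$ of $f_i$ and $a'$ of $h_j$, and put

$$\chi=(f_i-a)+(h_j-a'),\qquad c=\chi(0)+1,\qquad W=\{\chi\le c\}.$$

Let $M$ be a closed subspace of finite codimension, and let $M'$ be its intersection with the kernel of the linear part of $a+a'$. On $M'$ the functions $\chi$ and $f_i+h_j$ differ by a constant, so some set $M'\cap\{\chi\le r\}$ is unbounded. By convexity, a small positive multiple of this set lies in $W$. Thus $W\cap M$ is unbounded.

Take the triple of Lemma 4.5(ii) and put $\theta_m=\rho\gamma_m-a$, with $\rho>0$. The nonnegative functions $f_i-a$ and $h_j-a'$ are at most $c$ on $W$. Lemma 4.4 therefore yields $g,k$ with

$$v(\mathcal D)\le c-\rho,\qquad v(\mathcal P)\ge f(0)-a(0).$$

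For large $\rho$ this contradicts (a). $\square$

REMARK. Statement (a) cannot be strengthened to include attainment or non-l.s.c. data. Assume (b), translate so that $f(0)$ is finite, fix $j$ and $\ell\in Y\setminus\{0\}$, and let $k=\delta_{\{0\}}-h_j(0)-1$.

- Let $g=-\sqrt\ell$ on $\{\ell\ge0\}$ and $g=+\infty$ elsewhere. Then $d_{i,j}=f_i(0)$ by Theorem 4.2. Every minorant of $g$ is negative at $0$, so the supremum (4) is not attained.
- Let $g$ equal $0$, $1$, $+\infty$ where $\ell$ is positive, zero, negative respectively. This function is convex but not l.s.c. Its minorants are nonpositive at $0$, so $v(\mathcal D)\le f(0)<f(0)+1=v(\mathcal P)$.

## 5. Applications

### 5.1. D.C. PROGRAMS

Let $g,p,k_t,p_t\in\Gamma_0(X)$ and consider

$$(\mathcal P_1):\quad\text{minimize } g-p\quad\text{for}\quad k_t-p_t<0\ \ (t\in S),\qquad k_t-p_t\le0\ \ (t\in T\setminus S).$$

Put $f_q=p^*(q)-q$ for $q\in\operatorname{dom}p^*$. Call $I\subset\operatorname{dom}p^*$ *generating* if $-p=\inf_{q\in I}f_q$. The choice made in [10] is $I=\operatorname{dom}p^*$.

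Similarly, $-p_t$ is the lower envelope of the functions $p_t^*(s_t)-s_t$, $s_t\in J_t=\operatorname{dom}p_t^*$. We assume (E), which holds for instance if $p_t$ is finite and continuous for $t\notin S$.

Let $\Delta$ be the set of $s\in\prod_tJ_t$ for which some $x\in\operatorname{dom}g$ satisfies $k_t(x)-s_t(x)+p_t^*(s_t)\le0$ for all $t$, strictly for $t\in S$. For $y\in Y$ and $s\in\Delta$, put

$$\Phi(y,s)=\sup\Big\{\sum_{t\in N}\big[\lambda_tp_t^*(s_t)-(\lambda_tk_t)^*(w_t)\big]-g^*\Big(y+\sum_{t\in N}(\lambda_ts_t-w_t)\Big)\Big\},$$

the supremum being over finite $N\subset T$, $\lambda_t\ge0$ and $w_t\in Y$. For a generating set $I$, the dual value of Section 3 becomes

$$v(\mathcal D_1)=\inf_{(q,s)\in I\times\Delta}\big(p^*(q)+\Phi(q,s)\big).$$

**THEOREM 5.1.** *Let $X$ be a reflexive Banach space, and suppose that the norm interior $I=\operatorname{int}\operatorname{dom}p^*$ is nonempty. Then $I$ is generating, and $v(\mathcal D_1)$ equals $v(\mathcal P_1)$ or $-\infty$. If moreover $X$ is finite-dimensional, or one of the functions $g,k_t$ is weakly inf-locally compact, then $v(\mathcal D_1)=v(\mathcal P_1)$.*

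*Proof.* If $q\in\operatorname{dom}p^*$, $q_0\in I$ and $0<\tau\le1$, then $q_\tau=(1-\tau)q+\tau q_0\in I$ and $f_{q_\tau}\le(1-\tau)f_q+\tau f_{q_0}$. So $I$ is generating.

The Mackey topology of $Y$ is its norm topology, and $p^*$ is continuous on $I$. Since

$$f_{q+y}=f_q-y+p^*(q+y)-p^*(q),$$

the family $(f_q)_{q\in I}$ is open, and Theorem 4.3 applies.

Given $q\in I$ and $u\ne0$, choose $q'\in I$ with $q'(u)>q(u)$. For every $x$,

$$-p(x+\tau u)-\tau f_q^\infty(u)\le f_{q'}(x)-\tau\big(q'(u)-q(u)\big)\longrightarrow-\infty\qquad(\tau\to+\infty).$$

So there is no critical direction, and Theorem 4.2 gives the last assertion. $\square$

In $\mathbb R^n$, the condition $\operatorname{int}\operatorname{dom}p^*\ne\emptyset$ means that there is no line on which $p$ is finite and affine [15, Corollary 13.4.2].

REMARK. Removing the boundary of $\operatorname{dom}p^*$ matters. In $\mathbb R^2$, let $p$ be the Euclidean norm, let $g(x)=x_1-\sqrt{x_1x_2}$ on $\mathbb R_+^2$ and $g=+\infty$ elsewhere, and impose $x_2\le0$. Then $v(\mathcal P_1)=0$, and $g^*$ is the indicator of $\{y:y_1<1,\ 4(y_1-1)y_2\ge1\}$. The inner supremum $\sup_{\lambda\ge0}-g^*(q_1,q_2-\lambda)$ equals $0$ on the open unit disc and $-\infty$ at $q=(1,0)$.

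The next result shows that, for continuous $p$, the hypotheses on $X$ and $I$ are forced.

**THEOREM 5.2.** *Let $X$ be locally convex with $\dim X\ge2$, let $p$ be finite, continuous and convex, and let $I$ be generating. Consider one constraint $k-p_1<0$, with $p_1\in\Gamma_0(X)$ fixed.*

(i) *If $v(\mathcal D_1)\in\{v(\mathcal P_1),-\infty\}$ for all $g,k\in\Gamma_0(X)$, then $X$ is a reflexive Banach space and $I\subset\operatorname{int}\operatorname{dom}p^*$.*

(ii) *If $v(\mathcal D_1)=v(\mathcal P_1)$ for all $g,k\in\Gamma_0(X)$, then in addition $X$ is finite-dimensional.*

*Proof.* (i) Let $q\in I$, $c=(p+f_q)(0)+1\ge1$ and $W=\{p+f_q\le c\}$. Suppose that $W$ is unbounded or that $X$ is not a reflexive Banach space. Take the triple of Lemma 4.5(i) and put

$$\theta_m=p+(c+1)\max(\gamma_m,-1).$$

The functions $h_j$ are affine here, so Lemma 4.4 applies. It gives $g,k$ with

$$v(\mathcal D_1)\le-1<0\le v(\mathcal P_1),\qquad g\ge p-c-1.$$

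The last inequality yields $g^*\le p^*+c+1$. Taking $N=\emptyset$ in $\Phi$, we get $v(\mathcal D_1)\ge-c-1$, contrary to the hypothesis.

Hence $X$ is a reflexive Banach space and $W$ is bounded. By convexity, $p-q\ge\varepsilon\|\cdot\|-\beta$ for some $\varepsilon>0$ and $\beta\in\mathbb R$. So $q\in\operatorname{int}\operatorname{dom}p^*$.

(ii) An affine function is coercive on no nonzero subspace. By Theorem 4.6, $\{0\}$ must have finite codimension. $\square$

### 5.2. LIPSCHITZ OBJECTIVES WITH D.C. CONSTRAINTS

Let $X$ be normed, and let $f$ be Lipschitz with a constant strictly less than $c$. Let $(\mathcal P_2)$ be the problem of minimizing $f+g$ under the constraints of $(\mathcal P_1)$. Following [10], we write $f=\inf_{z\in X}f_z$, where $f_z=f(z)+c\|\cdot-z\|$.

**THEOREM 5.3.** *The formula*

$$v(\mathcal P_2)=\inf_{(z,s)\in X\times\Delta}\ \sup_{\|y\|\le c}\big(f(z)+y(z)+\Phi(y,s)\big)$$

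*holds for every $g\in\Gamma_0(X)$ and every system of constraints as in Section 5.1 if and only if $X$ is a reflexive Banach space.*

*Proof.* The quantity $-f_z^*(-y)$ equals $f(z)+y(z)$ if $\|y\|\le c$, and $-\infty$ otherwise. So the right side is $v(\mathcal D)$.

Since $f_z^\infty=c\|\cdot\|$ and $f$ has a smaller Lipschitz constant, (6) never holds. If $X$ is a reflexive Banach space, the sublevel sets of $f_z$ are weakly compact, and Theorem 4.2 gives the formula. Otherwise $X$ is infinite-dimensional, and Theorem 4.6 provides a counterexample with one strict constraint. $\square$

Thus, for proper l.s.c. data, with $c$ above the Lipschitz constant and suprema in place of maxima, the qualification condition of [10, Theorem 5.2] can be deleted exactly in reflexive Banach spaces.

## 6. Conclusion

When $\dim X\ge2$ and $f$ is bounded below on a nonempty open set, Theorem 4.6 identifies all the envelopes of finite continuous convex functions for which (1) holds with arbitrary proper l.s.c. convex $g,k$. The reason the qualification can disappear is that all the convex subproblems share the lower bound $v(\mathcal P)$. If that bound is finite, each subproblem can recede only in critical directions. For open families, a finite dual value likewise forces every subproblem to be free of a gap.

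These results concern validity for all pairs $(g,k)$. For a particular pair satisfying (2), the theorem of Lemaire and Volle still gives attainment, in any locally convex space.
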